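# Stochastic Mirror Descent on an Arbitrary Network: Local Averaging and the Sharp Noise Floor

Claude

*Autonomous unpublished manuscript*

***Abstract*— Under persistent white noise, continuous-time Mirror Descent (MD) settles at a positive error level. Raginsky and Bouvrie showed that coupling several copies through a graph Laplacian lowers this noise floor when the dual dynamics is linear. We determine the worst-case floor for Lipschitz convex objectives, up to a universal constant, on every weighted undirected graph. It is proportional to the average of certain return probabilities of the random walk on the graph, each taken at a time scale specific to its agent. The upper bound is nonasymptotic, allows any strongly convex potential and any coupling strength, and does not involve the spectral gap. The matching lower bound survives averaging over time and over agents. For composite objectives, we also bound the error of every agent at every time.**

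## I. Introduction

Many tasks in control, estimation and learning reduce to a convex program
$$\min\{f(x):x\in\mathsf X\},\qquad \mathsf X\subset\mathbb R^n,$$
with $n$ so large that only first-order methods are affordable. Mirror Descent (MD) [1] is such a method. It accumulates subgradients in a dual space and returns to $\mathsf X$ through a strongly convex potential $\psi$ suited to the domain. If MD runs in continuous time under white noise of intensity $\sigma$, its error need not vanish. The long-run error, or *noise floor*, is at most $\nu/2$, where $\nu=\sigma^2\|\Delta\psi^*\|_\infty$ and $\psi^*$ is the conjugate of $\psi$ [2] (see also [3]).

Raginsky and Bouvrie [2] proposed to lower the floor by coupling $N$ agents through a graph Laplacian $\mathscr L$. Their theorems concern objectives equal to $\psi$ plus an affine function, for which the dual dynamics is linear. They bound the floor of the mean field by $\nu/(2N)$, and the fluctuations around the mean field in terms of the spectral gap $\underline\lambda$ of $\mathscr L$. Borovykh, Kantas, Parpas and Pavliotis [4], whose work is the closest to ours, extended this analysis to smooth convex objectives. Their fluctuation estimates again depend on $\underline\lambda$, and assume that $\nabla f\circ\nabla\psi^*$ is the gradient of a convex function. The gap also governs the discrete-time bounds of Duchi, Agarwal and Wainwright [5], where the agents have different objectives.

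An analysis based on the mean field pays for global consensus, which agents with a common objective may not need. Vogels, Hendrikx and Jaggi [6] made this point for Euclidean stochastic gradient descent on smooth, strongly convex objectives, using local averages and an "effective number of neighbors." We borrow the idea of local averaging from them. For smooth Euclidean problems, Takezawa, Koloskova and Stich [7] recently obtained rates involving all the eigenvalues, and Versini, Mangold and Dieuleveut [8] obtained small-step expansions of the stationary error. These results cover neither general potentials nor nonsmooth objectives.

In this paper we find the correct order of the floor on every graph. Let $f$ be $G$-Lipschitz, let $\psi$ be $\alpha$-strongly convex, and put $\theta=\alpha\nu/G^2$. We prove that the worst-case floor, averaged over the agents, satisfies
$$\frac{\nu}{12N}\sum_{k=1}^N\omega_k\ \le\ \text{floor}\ \le\ \frac{4\nu}{N}\sum_{k=1}^N\omega_k,\qquad\text{where }\ \omega_k=\big[(I+\omega_k\theta\mathscr L)^{-1}\big]_{kk}.\tag{1}$$
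On a ring with edge weight $\kappa\ge2/\theta$, for example, the floor is of order $\nu/N+\nu(\theta\kappa)^{-1/3}$, whereas fluctuation bounds proportional to $\underline\lambda^{-1/2}$ grow linearly in $N$. To our knowledge, both inequalities in (1) are new.

The proof evaluates the usual Lyapunov function at a random convex combination of the dual states. The weights evolve backward in time, spreading by the heat flow and occasionally collapsing onto one agent. Spreading reduces the noise, while the collapses produce a Bregman term that absorbs local disagreement.

### A. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Euclidean inner product and norm. On $\mathbb R^n$ we fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. The canonical basis of $\mathbb R^N$ is $e_1,\dots,e_N$, and $\mathcal P$ is the set of probability vectors $p=(p(1),\dots,p(N))$. The relation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants.

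## II. Mirror Descent on a network: preliminaries

Let $\mathsf X$ be compact and convex, with more than one point. Let $\psi:\mathsf X\to\mathbb R$ be continuous and $\alpha$-strongly convex w.r.t. $\|\cdot\|$. The conjugate
$$\psi^*(z)\triangleq\max_{x\in\mathsf X}\{\langle x,z\rangle-\psi(x)\}$$
has a Lipschitz gradient, and $\nabla\psi^*(z)$ is the maximizer. Hence the essential supremum $\|\Delta\psi^*\|_\infty$ is finite and positive. We do not require $\psi$ to be steep or $\psi^*$ to be $C^2$.

As in [3], we use the *Fenchel coupling*, which by strong convexity satisfies
$$F(x,z)\triangleq\psi(x)+\psi^*(z)-\langle x,z\rangle\ \ge\ \frac\alpha2\|x-\nabla\psi^*(z)\|^2.\tag{2}$$
The Bregman divergence $D_{\psi^*}(z,z')\triangleq\psi^*(z)-\psi^*(z')-\langle\nabla\psi^*(z'),z-z'\rangle$ equals $F(\nabla\psi^*(z'),z)$. Therefore
$$D_{\psi^*}(z,z')\ge\frac\alpha2\|\nabla\psi^*(z)-\nabla\psi^*(z')\|^2.\tag{3}$$

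Until Section V, $f:\mathsf X\to\mathbb R$ is convex, with a Borel selection of subgradients satisfying $\|f'\|_*\le G$ for some $G>0$. Fix a minimizer $x^*$, and set $f^*=f(x^*)$ and $V(z)=F(x^*,z)$. The function $V$ is convex and nonnegative, with gradient $\nabla\psi^*-x^*$. If $x^*=\nabla\psi^*(z^*)$, it is the Lyapunov function $D_{\psi^*}(\cdot,z^*)$ of [2].

Let $A$ be the symmetric nonnegative weight matrix of a connected graph on $\{1,\dots,N\}$. Its Laplacian $\mathscr L=\operatorname{diag}(A\mathbf 1)-A$ has eigenvalues $0=\lambda_1<\underline\lambda=\lambda_2\le\dots\le\lambda_N$. The matrices $P_s=e^{-s\mathscr L}$ are symmetric and stochastic. The model of [2] is
$$\mathrm dZ^i_t=\Big[-f'(X^i_t)+\sum_jA_{ij}(Z^j_t-Z^i_t)\Big]\mathrm dt+\sigma\,\mathrm dB^i_t,\qquad X^i_t=\nabla\psi^*(Z^i_t),\tag{4}$$
where $\sigma>0$ and the $B^i$ are independent $n$-dimensional Wiener processes. This is a bounded perturbation of a linear equation, so by Girsanov's theorem it has a weak solution that is unique in law. The initial states are deterministic and arbitrary. We write $\boldsymbol Z_t=(Z^i_t)_i$ and $V_0=(V(Z^i_0))_i$, and denote by $\overline V_0$ the mean of the entries of $V_0$. Throughout,
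$$\nu\triangleq\sigma^2\|\Delta\psi^*\|_\infty,\qquad\theta\triangleq\alpha\nu/G^2.\tag{5}$$

### A. Local variance factors

**Definition 1 (Variance factor).** *The variance factor of agent $k$ is the unique solution $\omega_k\in[1/N,1]$ of*
$$\omega_k=\big[(I+\omega_k\theta\mathscr L)^{-1}\big]_{kk}=\int_0^\infty e^{-u}(P_{u\theta\omega_k})_{kk}\,\mathrm du.\tag{6}$$
*We write $\omega=(\omega_k)_k$ and $\overline\omega=\frac1N\sum_k\omega_k$.*

Existence and uniqueness follow from the spectral theorem: the right side of (6) is continuous and nonincreasing in $\omega_k$, with values in $[1/N,1]$. One may think of $1/\omega_k$ as the number of agents with whom agent $k$ pools its noise.

If $\mathscr L^+$ is the pseudoinverse of $\mathscr L$, then (6) gives $\omega_k\le1/N+\mathscr L^+_{kk}/(\theta\omega_k)$. Hence
$$\omega_k\le\frac1N+\sqrt{\frac{\mathscr L^+_{kk}}{\theta}}\le\frac1N+\frac1{\sqrt{\theta\underline\lambda}}.\tag{7}$$
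We will need three further properties. Let $\mathcal E(p)\triangleq\theta\langle p,\mathscr Lp\rangle$.

**Lemma 1.** *For every $k$:*

*(a) there is $h\in\mathcal P$ with $h(k)=\omega_k$ and $\mathcal E(h)\le1$;*

*(b) every $p\in\mathcal P$ satisfies $p(k)\le\omega_k\big(1+\sqrt{\mathcal E(p)}\big)$;*

*(c) $\int_0^\infty e^{-2s/\omega_k}\|P_{\theta s}e_k\|_2^2\,\mathrm ds=\omega_k^2/2$.*

*Proof.* Let
$$h=(I+\omega_k\theta\mathscr L)^{-1}e_k=\int_0^\infty e^{-u}P_{u\theta\omega_k}e_k\,\mathrm du.$$
Then $h\in\mathcal P$ and $h(k)=\omega_k$. Also $\|h\|_2^2+\omega_k\mathcal E(h)=\langle h,e_k\rangle=\omega_k$, which proves (a).

If $j$ maximizes $h$, then $(\mathscr Lh)(j)\ge0$, so $0<h(j)\le e_k(j)$ and $j=k$. Thus all entries of $h$ are at most $\omega_k$. By Cauchy–Schwarz,
$$p(k)=\langle p,h\rangle+\omega_k\theta\langle p,\mathscr Lh\rangle\le\omega_k+\omega_k\sqrt{\mathcal E(p)\mathcal E(h)},$$
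which gives (b).

For (c), use $\|P_{\theta s}e_k\|_2^2=(P_{2\theta s})_{kk}$ and substitute $u=2s/\omega_k$ in (6). □

## III. Random local averages

Fix Lipschitz functions $r_1,\dots,r_N:\mathcal P\to(0,\infty)$. Let $\{\pi_s\}_{s\ge0}$ be the piecewise deterministic Markov process [9] on $\mathcal P$ that jumps to $e_j$ at rate $\pi_s(j)r_j(\pi_s)$, and between jumps obeys
$$\dot\pi=-\mathscr L\pi-\sum_j\pi(j)r_j(\pi)(e_j-\pi).\tag{8}$$
The vector field in (8) is Lipschitz, its components sum to zero, and its $j$th component is nonnegative where $\pi(j)=0$. So the flow preserves $\mathcal P$. The jump rates are bounded, so the process is defined for all time.

On $C^1$ functions, its generator is
$$\mathcal A\varphi(p)=-\langle\nabla\varphi(p),\mathscr Lp\rangle+\sum_jp(j)r_j(p)\big[\varphi(e_j)-\varphi(p)-\langle\nabla\varphi(p),e_j-p\rangle\big].\tag{9}$$
The bracket vanishes for linear $\varphi$. Hence, whatever the rates,
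$$\mathbb E\pi_s=P_s\,\mathbb E\pi_0.\tag{10}$$
We take $\pi$ independent of the network dynamics. It is used only in the analysis. Its *cost* is
$$c(p)\triangleq\frac\nu2\Big(\|p\|_2^2+\sum_j\frac{p(j)}{\theta r_j(p)}\Big).\tag{11}$$

The next proposition runs $\pi$ and $\boldsymbol Z$ in opposite directions of time, as in the duality method for Markov processes [10, Sec. 4.4].

**Proposition 1.** *Let $\boldsymbol Z$ solve (4) with each $f'(X^j_t)$ replaced by a progressively measurable $g^j_t$ of at most linear growth in $\boldsymbol Z_t$. Fix $T>0$ and $\beta\ge0$, and define*
$$p_t=\pi_{T-t},\qquad Y_t=\sum_jp_t(j)Z^j_t,\qquad y_t=\nabla\psi^*(Y_t),$$
$$\Gamma_t=\sum_jp_t(j)\big[\langle g^j_t,y_t-x^*\rangle+G\|X^j_t-y_t\|\big].$$
*Then, for any law of $\pi_0$,*
$$\mathbb EV(Y_T)+\mathbb E\int_0^Te^{-\beta(T-t)}\big[\Gamma_t-\beta V(Y_t)\big]\mathrm dt\le e^{-\beta T}\langle P_T\mathbb E\pi_0,V_0\rangle+\mathbb E\int_0^Te^{-\beta s}c(\pi_s)\,\mathrm ds.\tag{12}$$

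*Proof.* Let $\Phi(p,\boldsymbol z)=V\big(\sum_jp(j)z^j\big)$, and suppose first that $\psi^*$ is $C^2$. Condition on the path of $\pi$. It is piecewise $C^1$ with finitely many jumps in $[0,T]$, almost surely none at the endpoints. Applying Itô's formula between jumps and adding the jumps gives
$$V(Y_T)-e^{-\beta T}V(Y_0)=\int_0^Te^{-\beta(T-t)}\big[\beta V(Y_t)+\mathcal D_t\big]\mathrm dt+\mathcal M-\mathcal K.$$
Here $\mathcal M$ is an Itô integral with bounded integrand, so $\mathbb E\mathcal M=0$. By the symmetry of $\mathscr L$, the drift due to $\boldsymbol Z$ is
$$\mathcal D_t=-\sum_jp_t(j)\langle g^j_t,y_t-x^*\rangle-\sum_j(\mathscr Lp_t)(j)\langle Z^j_t,y_t-x^*\rangle+\frac{\sigma^2}2\|p_t\|_2^2\,\Delta\psi^*(Y_t).$$
The motion of the weights contributes $-\mathcal K$, where
$$\mathcal K=\int_0^Te^{-\beta s}\langle\nabla_p\Phi(\pi_s,\boldsymbol Z_{T-s}),\dot\pi_s\rangle\,\mathrm ds+\sum_{0<s\le T}e^{-\beta s}\big[\Phi(\pi_s,\boldsymbol Z_{T-s})-\Phi(\pi_{s-},\boldsymbol Z_{T-s})\big].$$
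All terms are integrable, because $\Phi$ and $\nabla_p\Phi$ grow at most linearly in $\boldsymbol z$, the jump rates are bounded, and $\mathbb E\sup_{t\le T}\|\boldsymbol Z_t\|_2<\infty$.

To compute $\mathbb E\mathcal K$, condition instead on the path of $\boldsymbol Z$, and replace the sum over jumps by its compensator:
$$\mathbb E\mathcal K=\mathbb E\int_0^Te^{-\beta(T-t)}\,\mathcal A\Phi(\cdot,\boldsymbol Z_t)(p_t)\,\mathrm dt.$$
By (9),
$$\mathcal A\Phi(\cdot,\boldsymbol Z_t)(p_t)=-\sum_j(\mathscr Lp_t)(j)\langle Z^j_t,y_t-x^*\rangle+\sum_jp_t(j)r_j(p_t)D_{\psi^*}(Z^j_t,Y_t).$$
The terms containing $\mathscr L$ cancel, and we obtain
$$\begin{aligned}\mathbb EV(Y_T)-e^{-\beta T}\mathbb EV(Y_0)\le\mathbb E\int_0^Te^{-\beta(T-t)}\Big\{&\beta V(Y_t)+\frac\nu2\|p_t\|_2^2\\&-\sum_jp_t(j)\big[\langle g^j_t,y_t-x^*\rangle+r_j(p_t)D_{\psi^*}(Z^j_t,Y_t)\big]\Big\}\mathrm dt.\end{aligned}$$

If $\psi^*$ is not $C^2$, keep the same processes and apply this argument to mollifications of $V$ (cf. [3]). Their Laplacians are at most $\|\Delta\psi^*\|_\infty$. They and their gradients converge uniformly, since $V$ and $\nabla V$ are Lipschitz. So the last inequality still holds.

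Finally, (3) and Young's inequality give, for $r>0$,
$$rD_{\psi^*}(Z^j_t,Y_t)\ge G\|X^j_t-y_t\|-\frac{G^2}{2\alpha r}=G\|X^j_t-y_t\|-\frac{\nu}{2\theta r}.$$
Convexity of $V$ and (10) give $\mathbb EV(Y_0)\le\langle P_T\mathbb E\pi_0,V_0\rangle$. Together these prove (12). □

It remains to choose the rates. Frequent jumps reduce the second term of (11), but keep $\pi$ concentrated and so increase the first. We balance the two by taking
$$r_j(p)=\frac1{\theta\,(\omega_j+\|p\|_2^2)}.\tag{13}$$

**Lemma 2.** *With the rates (13) and $\pi_0=e_i$, for every $T>0$,*
$$\mathbb E\int_0^Tc(\pi_s)\,\mathrm ds\le\frac32\nu\theta\omega_i^2+4\nu\int_0^T(P_s\omega)_i\,\mathrm ds.\tag{14}$$

*Proof.* Write $q=\|\pi\|_2^2$ and $m=\langle\omega,\pi\rangle$, so that $c(\pi)=\frac\nu2(m+2q)$. Until the last step we measure time in units of $\theta$. The rate functions become $\hat r_j=1/(\omega_j+q)$, and (8) becomes
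$$\dot\pi(j)=-\theta(\mathscr L\pi)(j)-\hat r_j\pi(j)+\bar r\,\pi(j),\qquad\bar r\triangleq\sum_j\pi(j)\hat r_j\le\frac1q.$$
We claim that this deterministic flow, started at any $e_k$, satisfies
$$\int_0^uq_s\,\mathrm ds\le\frac32\omega_k^2+2\int_0^um_s\,\mathrm ds\qquad\text{for all }u\ge0.\tag{15}$$
Let $s_0=\inf\{s\ge0:q_s\le3\omega_k\}\in[0,\infty]$.

*Before $s_0$.* Here $\bar r\le1/(3\omega_k)$. Since $P_s$ has nonnegative entries, variation of constants gives $\pi_s\le e^{s/(3\omega_k)}P_{\theta s}e_k$ entrywise. Using $q_s\ge3\omega_k$ on the left and Lemma 1(c) on the right, we get
$$\frac98\omega_k^2\Big(1-e^{-8s_0/(3\omega_k)}\Big)\le\int_0^{s_0}e^{-8s/(3\omega_k)}q_s\,\mathrm ds\le\frac{\omega_k^2}2.$$
Hence $e^{8s_0/(3\omega_k)}\le9/5$. In particular $s_0$ is finite, and $\int_0^{s_0}q_s\,\mathrm ds\le\frac9{10}\omega_k^2$.

*After $s_0$.* We use an energy argument in the manner of Nash [11]. Along the flow,
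$$\dot q\le-2\mathcal E(\pi)+2\bar rq\le-2\mathcal E(\pi)+2.$$
Averaging Lemma 1(b) over the agents with weights $\pi$ gives $q\le m\big(1+\sqrt{\mathcal E(\pi)}\big)$. With $\xi=q/m$, it follows that
$$q\,\mathcal E(\pi)\ge m\,\xi(\xi-1)_+^2\ge m(5\xi-8)=5q-8m.$$
The second inequality is trivial for $\xi\le1$. For $\xi>1$ it follows from the identity $\xi(\xi-1)^2-5\xi+8=(\xi-2)^2(\xi+2)$. Therefore
$$\frac{\mathrm d}{\mathrm ds}q^2\le-4q\,\mathcal E(\pi)+4q\le-16q+32m.$$
Since $q_{s_0}\le3\omega_k$, for $u\ge s_0$ we get
$$\int_{s_0}^uq_s\,\mathrm ds\le\frac9{16}\omega_k^2+2\int_{s_0}^um_s\,\mathrm ds.$$
As $\frac9{10}+\frac9{16}<\frac32$, this proves (15).

Now return to the process with jumps, and apply (15) on each of the intervals into which the jumps divide $[0,u]$. The first interval contributes the constant $\frac32\omega_i^2$, and each jump to $e_j$ contributes $\frac32\omega_j^2$. The expected sum of $\omega_j^2$ over the jumps is
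$$\mathbb E\int_0^u\sum_j\pi_s(j)\hat r_j\omega_j^2\,\mathrm ds\le\mathbb E\int_0^um_s\,\mathrm ds,$$
because $\hat r_j\le1/\omega_j$. Thus $\mathbb E\int_0^uq_s\,\mathrm ds\le\frac32\omega_i^2+\frac72\,\mathbb E\int_0^um_s\,\mathrm ds$, and
$$\mathbb E\int_0^u(m_s+2q_s)\,\mathrm ds\le3\omega_i^2+8\,\mathbb E\int_0^um_s\,\mathrm ds.$$
Multiplying by $\nu/2$, restoring the unit of time and using (10) gives (14). □

## IV. The noise floor of distributed stochastic MD

We measure performance in two ways. The first is the mean error of the agents' trajectories,
$$\mathrm{Err}_T\triangleq\frac1{NT}\sum_{i=1}^N\mathbb E\int_0^T\big[f(X^i_t)-f^*\big]\mathrm dt.$$
The second is the error of the running average
$$\widehat X^i_T\triangleq\frac1T\int_0^T\sum_j(P_{T-t})_{ij}X^j_t\,\mathrm dt\ \in\mathsf X.\tag{16}$$
Agent $i$ can compute (16) by communicating only with its neighbors. Indeed, $\widehat X^i_T=S^i_T/T$, where $\dot S^i=X^i+\sum_jA_{ij}(S^j-S^i)$ and $S^i_0=0$.

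**Theorem 1.** *For every $T>0$,*
$$\mathrm{Err}_T\le\frac{\overline V_0}T+4\nu\overline\omega.\tag{17}$$
*Moreover, for every agent $i$,*
$$\mathbb Ef(\widehat X^i_T)-f^*\le\frac{(P_TV_0)_i+\frac32\nu\theta\omega_i^2}T+\frac{4\nu}T\int_0^T(P_s\omega)_i\,\mathrm ds,\tag{18}$$
*and the right side of (18) tends to $4\nu\overline\omega$ as $T\to\infty$.*

*Proof.* Apply Proposition 1 with $\beta=0$ and $g^j_t=f'(X^j_t)$. By Hölder's inequality and convexity,
$$\langle g^j_t,y_t-x^*\rangle+G\|X^j_t-y_t\|\ge\langle g^j_t,X^j_t-x^*\rangle\ge f(X^j_t)-f^*.$$
Put $\mu=\mathbb E\pi_0$. Since $V\ge0$ and $\pi$ is independent of $\boldsymbol Z$, (10) and (12) give
$$\int_0^T\sum_j(P_{T-t}\mu)_j\,\mathbb E\big[f(X^j_t)-f^*\big]\mathrm dt\le\langle P_T\mu,V_0\rangle+\mathbb E\int_0^Tc(\pi_s)\,\mathrm ds.\tag{19}$$
Taking $\pi_0=e_i$ and using Lemma 2 and Jensen's inequality gives (18). The limit follows from $P_s\omega\to\overline\omega\mathbf 1$.

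For (17), start $\pi$ at a uniformly random vertex of $\mathcal P$. Then $\mathbb E\pi_s=\mathbf 1/N$ for all $s$. So (19) holds with $\mu=\mathbf 1/N$ for each shifted process $\{\pi_{lT+s}\}_{s\ge0}$. Averaging over $l=0,\dots,M-1$ gives
$$\mathrm{Err}_T\le\frac{\overline V_0}T+\frac1{MT}\,\mathbb E\int_0^{MT}c(\pi_s)\,\mathrm ds.\tag{20}$$
By Lemma 2, the last term is at most $3\nu\theta/(2MT)+4\nu\overline\omega$. Now let $M\to\infty$. □

Constant rates give a second bound. Under strong coupling it recovers the floor $\nu/(2N)$ of [2] with the same constant, now for all Lipschitz convex objectives.

**Proposition 2.** *For every $T>0$,*
$$\begin{aligned}\mathrm{Err}_T-\frac{\overline V_0}T&\le\inf_{\gamma>0}\Big\{\frac{G^2}{2\alpha\gamma}+\frac\nu{2N}\sum_{k=1}^N\frac\gamma{\gamma+2\lambda_k}\Big\}\\&\le\frac\nu{2N}+G\Big(\frac\nu{2\alpha N}\sum_{k=2}^N\frac1{\lambda_k}\Big)^{1/2}.\end{aligned}\tag{21}$$

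*Proof.* Inequality (20) holds for any rates, so take $r_j\equiv\gamma$. Then (8) is the heat flow and the jump times form a Poisson process. Given these times, each jump target is uniformly distributed. Hence $\mathbb E\|\pi_s\|_2^2=\frac1N\mathbb E\operatorname{Tr}P_{2\min(s,\tau)}$, where $\tau$ is exponential with rate $\gamma$. This tends to $\frac1N\sum_k\gamma/(\gamma+2\lambda_k)$, so letting $M\to\infty$ in (20) gives the first inequality. For the second, bound each term with $k\ge2$ by $\gamma/(2\lambda_k)$ and minimize over $\gamma$. □

**Remark 1.** If the weighted graph is vertex-transitive and all agents start at the same point, their trajectories have the same law. Then (17) and (21) hold for each trajectory separately.

In general, the mixing in (16) cannot be omitted. Take the entropy potential on the simplex in $\mathbb R^3$, with $f(x)=(x_3-\frac14)_+$ and $\sigma=1/M$. Use a star with $2M$ leaves and edge weights $M^{-1/2}$. Start half of the leaves at $\log(9,1,3)$, the others at $\log(1,9,3)$, and the hub at their mean $\log(3,3,3)$. The leaves start in the interior of the region where $f'=0$, and the hub is pulled to their mean at rate $2\sqrt M$. So on any fixed interval $[0,T]$, all displacements vanish as $M\to\infty$. The error of the hub then tends to $1/12$, although the right side of (18) tends to a quantity of order $1/T$. ◇

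We now show that Theorem 1 is sharp on each graph. The proof shifts a Gibbs measure in a direction of low energy, a device familiar from Mermin–Wagner arguments in statistical mechanics (see, e.g., [12]).

**Theorem 2.** *Fix $n$, $N$, $\sigma$ and $G$, and let $\psi(x)=\frac12\|x\|_2^2$. There are a box $\mathsf X$ (for which $\alpha=1$ and $\nu=n\sigma^2$) and a smooth convex $f$ with $\|\nabla f\|_2\le G$ such that, for every connected weighted graph on $N$ vertices, every initial condition and every $i$,*
$$\liminf_{t\to\infty}\mathbb Ef(X^i_t)-f^*\ge\frac{\nu\omega_i}{12},\qquad\liminf_{T\to\infty}\mathbb Ef(\widehat X^i_T)-f^*\ge\frac{\nu\overline\omega}{12}.\tag{22}$$
*In particular, $\liminf_{T\to\infty}\mathrm{Err}_T\ge\nu\overline\omega/12$.*

*Proof.* Put $G_1=G/\sqrt n$, $R=\sigma^2/G_1$ and $\eta=R/(400N)$. Then $\sigma^2\theta=R^2$. Let $U:\mathbb R\to\mathbb R$ be smooth, even and convex, with $U(0)=0$ and $U'=G_1$ on $[\eta,\infty)$. Define
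$$\mathsf X=[-\eta,R]^n,\qquad f(x)=\sum_{l=1}^nU(x_l).$$
Then $f^*=0$, and $f$ dominates the affine function $\ell(x)=G_1\sum_l(x_l-\eta)$.

The map $\nabla\psi^*$ applies the projection $\chi$ onto $[-\eta,R]$ to each coordinate, and $U'\circ\chi=U'$. Hence the $l$th coordinates of the $N$ dual states form a Langevin diffusion in $\mathbb R^N$:
$$\mathrm d\zeta_t=-\frac{\sigma^2}2\nabla H(\zeta_t)\,\mathrm dt+\sigma\,\mathrm dW_t,\qquad H(\zeta)=\frac1{\sigma^2}\Big[2\sum_jU(\zeta_j)+\langle\zeta,\mathscr L\zeta\rangle\Big].$$
If $H$ is $C^2$, $e^{-H}$ is integrable and $\langle\nabla H(\zeta),\zeta\rangle\ge0$, then from any initial point the law of such a diffusion converges in total variation to the probability measure $\mathbb Q\propto e^{-H}\mathrm d\zeta$ [13, Theorem 2.1]. These conditions hold here.

Fix $i$, and take $h$ from Lemma 1(a) with $k=i$. Write $\Xi=\langle h,\nabla H\rangle=\Xi_1+\Xi_2$, where
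$$\Xi_1=\frac2{\sigma^2}\sum_jh(j)U'(\zeta_j),\qquad\Xi_2=\frac2{\sigma^2}\langle h,\mathscr L\zeta\rangle.$$
Since $e^{-H}$ decays exponentially, integration by parts gives
$$\mathbb E_{\mathbb Q}[\varphi\,\Xi]=\mathbb E_{\mathbb Q}\langle h,\nabla\varphi\rangle\qquad\text{for all Lipschitz }\varphi.\tag{23}$$
Taking $\varphi=\Xi_2$ gives $\mathbb E_{\mathbb Q}[\Xi\,\Xi_2]=2\mathcal E(h)/(\sigma^2\theta)\le2/R^2$. Also $|\Xi_1|\le2/R$ and $\Xi^2\le\Xi_1^2+2\Xi\,\Xi_2$. Therefore $\mathbb E_{\mathbb Q}\Xi^2\le8/R^2$.

Next let $\varphi$ be the function of $\zeta_i$ that rises linearly from $-\frac12$ to $\frac12$ on $[0,u]$ and is constant on either side. By (23),
$$\frac{\omega_i}u\,\mathbb Q(0\le\zeta_i\le u)\le\frac12\mathbb E_{\mathbb Q}|\Xi|\le\frac{\sqrt2}R.$$
Since $H$ is even, $\mathbb Q(\zeta_i>u)\ge\frac12-\sqrt2\,u/(R\omega_i)$. Integrate this over $0\le u\le R\omega_i/(2\sqrt2)$, which is a subinterval of $[0,R]$. Using $\chi(z)\ge\min(z_+,R)-\eta$ and $\omega_i\ge1/N$, we find
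$$\mathbb E_{\mathbb Q}[\chi(\zeta_i)-\eta]\ge\frac{R\omega_i}{8\sqrt2}-2\eta\ge R\omega_i\Big(\frac1{8\sqrt2}-\frac1{200}\Big)\ge\frac{R\omega_i}{12}.$$
As $\chi$ is bounded, $\mathbb E\ell(X^i_t)$ converges to a limit $\ell_i\ge nG_1R\omega_i/12=\nu\omega_i/12$. As $\ell$ is affine and $(P_s)_{ij}\to1/N$, we also have $\mathbb E\ell(\widehat X^i_T)\to\frac1N\sum_j\ell_j$. Both parts of (22) now follow from $f\ge\ell$. □

Varying $\sigma$ and $G$ in Theorem 2 produces every pair $(\nu,\theta)$. Thus Theorems 1 and 2 prove (1), where the floor is the supremum of $\limsup_T\mathrm{Err}_T$ over all problems with the given $\nu$ and $\theta$.

**Remark 2.** On the $d$-dimensional discrete torus with equal sides and edge weight $\kappa$, the standard heat kernel estimate is $(P_s)_{kk}\asymp1/N+(1+\kappa s)^{-d/2}$. Insert this in (6) and suppose $K=\theta\kappa\ge2$. With constants depending only on $d$,
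$$\text{floor}\asymp\frac\nu N+\nu\cdot\begin{cases}K^{-1/3},&d=1,\\(K^{-1}\log K)^{1/2},&d=2,\\K^{-1/2},&d\ge3.\end{cases}$$
So a ring attains a floor of order $\nu/N$ exactly when $K$ is at least of order $N^3$. The spectral gap estimate in (7) would require order $N^4$. The exponent $1/3$ is the one known for one-dimensional interfaces in a linear potential [14]. ◇

**Remark 3.** Constant rates do not suffice on irregular graphs. Let $N=M^3$ with $M\ge2$. For $i\ne j$, set $\theta A_{ij}=1/M$ if $\min(i,j)\le M$, and $\theta A_{ij}=N$ otherwise. The matrix $\theta\mathscr L$ has the eigenvalue $M^2$ with multiplicity $M$, with eigenvectors constant on $\{i>M\}$. Its other nonzero eigenvalues are of order $N^2$. By (6), $\omega_k=O(1/M)$ for $k\le M$ and $\omega_k=O(1/N)$ otherwise. The floor is therefore of order $\nu/N$, while the infimum in (21) is of order $\nu N^{-2/3}$. ◇

## V. Case study: composite objectives

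We return to the objectives of [2] and add a nonlinear term:
$$f(x)=\langle a,x\rangle+b+\psi(x)+f_0(x).\tag{24}$$
Here $f_0$ is convex, with a Borel selection of subgradients satisfying $\|f_0'\|_*\le G/2$. We define $\theta$ and $\omega$ using this $G$. Neither $\psi$ nor $f$ needs to be Lipschitz.

In (4) we use the subgradient $g^j_t=a+Z^j_t+f_0'(X^j_t)$. For steep $\psi$ we have $Z^j_t=\nabla\psi(X^j_t)$, so the case $f_0=0$ includes the Ornstein–Uhlenbeck dynamics of [2]. The next bounds involve no averaging over time or over agents.

**Theorem 3.** *For the objective (24), every agent $i$ and every $T>0$,*
$$\mathbb EV(Z^i_T)\le e^{-T}(P_TV_0)_i+\frac32\nu\theta\omega_i^2+4\nu\big[(I+\mathscr L)^{-1}\omega\big]_i.\tag{25}$$
*If $f_0=0$, then in addition*
$$\mathbb Ef(X^i_T)-f^*\le\frac{e^{-2T}}{2\alpha}\max_j\|Z^j_0+a\|_*^2+\frac\nu2\big[(I+\mathscr L)^{-1}\big]_{ii}.\tag{26}$$

*Proof.* For $x=\nabla\psi^*(z)$, the definition of $V$ gives
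$$\langle z,x-x^*\rangle=\psi(x)-\psi(x^*)+V(z).\tag{27}$$
Apply Proposition 1 with $\beta=1$, $\pi_0=e_i$ and the rates (13), so that $Y_T=Z^i_T$. Since $f_0$ is convex and $\|f_0'\|_*\le G/2$,
$$\langle f_0'(X^j_t),y_t-x^*\rangle+G\|X^j_t-y_t\|\ge f_0(X^j_t)-f_0(x^*)+\frac G2\|X^j_t-y_t\|\ge f_0(y_t)-f_0(x^*).$$
Together with (27) at $z=Y_t$, this gives $\Gamma_t-V(Y_t)\ge f(y_t)-f^*\ge0$. So the integral on the left of (12) can be dropped. On the right,
$$\mathbb E\int_0^Te^{-s}c(\pi_s)\,\mathrm ds\le\int_0^\infty e^{-u}\,\mathbb E\int_0^uc(\pi_s)\,\mathrm ds\,\mathrm du.$$
Inserting (14) and using $\int_0^\infty e^{-s}P_s\,\mathrm ds=(I+\mathscr L)^{-1}$ proves (25).

If $f_0=0$, solving the linear equation gives $Z^i_T+a=w+\xi$. Here $w=e^{-T}\sum_j(P_T)_{ij}(Z^j_0+a)$, and $\xi$ is a centered Gaussian vector with covariance $vI_n$, where
$$v=\sigma^2\int_0^Te^{-2s}(P_{2s})_{ii}\,\mathrm ds\le\frac{\sigma^2}2\big[(I+\mathscr L)^{-1}\big]_{ii}.$$
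By (27), (2) and Young's inequality,
$$f(X^i_T)-f^*=\langle w+\xi,X^i_T-x^*\rangle-V(Z^i_T)\le\frac{\|w\|_*^2}{2\alpha}+\langle\xi,X^i_T-x^*\rangle.$$
By Gaussian integration by parts, the last term has mean $v\,\mathbb E\Delta\psi^*(Z^i_T)\le v\|\Delta\psi^*\|_\infty$. This proves (26). □

**Remark 4.** Inequality (25) bounds the agentwise Lyapunov function studied in [2] without requiring linear dynamics. The elementary bound (26) allows a direct comparison in the linear case. Its last term is at most $\nu/(2N)+\nu/(2+2\underline\lambda)$. The fluctuation bound of [2, Theorem 2], combined with a Lipschitz assumption on $\psi$, leaves an excess over $\nu/(2N)$ of order $\underline\lambda^{-1/4}$ for large $\underline\lambda$. An excess of order $1/\underline\lambda$ appears in [4] for time-weighted errors under strong convexity assumptions. ◇

## VI. Conclusion

We have determined the worst-case noise floor of Laplacian-coupled stochastic MD on every connected weighted undirected graph, within a factor of 48. The floor depends on how quickly each agent shares its noise with nearby agents, and it can be small without global consensus. Our lower bound uses the Euclidean potential, so a particular non-Euclidean potential may have a smaller floor. It also remains open to obtain sharp bounds at a fixed time, without averaging, for objectives that are merely convex.
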